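# Variance coding due to conserved threshold phases under multiplicative adaptation

Claude

*Autonomous unpublished manuscript*

**Abstract**

A recurrent network of stochastic neurons with adaptive thresholds was recently found to encode weak stimuli in the variance of its firing rate. The effect was attributed to finite-size fluctuations near a critical point. We ask whether this network ever forgets its initial thresholds. For identical neurons with multiplicative adaptation and weak input, we prove that it does not: each neuron keeps one phase forever, and everything else is forgotten exponentially fast. At the published parameters, equal initial thresholds produce a variance that survives in an infinite network. We then take large size followed by slow adaptation. In this limit, the phases determine the code. Equally spaced phases erase it to leading order at every coupling, including the critical one. Phases with a bounded density are replayed as a waveform whose amplitude encodes the input, whatever the coupling. Equal phases give bursts, and tuning from zero to critical coupling multiplies their variance by less than 1.51. Above the critical coupling, we locate an input level at which the variance changes its scaling with the recovery time.

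Criticality is a leading explanation for the sensitivity of neural populations (Kinouchi & Copelli, 2006), and adaptation is often invoked to make it robust. Girardi-Schappo, Maler & Longtin (2025) showed that threshold adaptation flattens the mean response of an excitable network to weak inputs, while the variance of the response still depends on the stimulus. They interpreted this variance code through near-critical, finite-size fluctuations. In related networks, oscillations caused by adaptive gains (Costa *et al.*, 2017) have been explained as finite-size noise around a weakly damped fixed point (Kinouchi *et al.*, 2019). These theories replace the adaptive variables by their population mean.

Does the variance code depend on how the network was started? The simulations of Girardi-Schappo *et al.* begin with all thresholds equal. This looks harmless, since the neurons spike at random and receive independent inputs. However, the logarithm of a multiplicative threshold is a perfect integrator of spikes. Perfect integrators adapt exactly (Yi *et al.*, 2000), and populations of them remember their initial phases (Knight, 1972). Phase coherence can also survive random spike timing, as in nonrenewal threshold models (Chacron *et al.*, 2004) and self-correcting point processes (Isham & Westcott, 1979).

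We bring these ideas to the interacting network, without a moment closure. We identify all that it remembers and compute the resulting variance code for slow adaptation. To our knowledge, the conserved phases of this network and their role in coding have not been noticed before.

## Results

We study the multiplicative model of Girardi-Schappo *et al.* (2025) with identical neurons. As in their work, the bias is 1 and the leak parameter is 0. Let $X_i(t)\in\{0,1\}$ indicate a spike of neuron $i$, and let $\rho(t)=N^{-1}\sum_iX_i(t)$. The thresholds are positive and obey

$$\theta_i(t+1)=\theta_i(t)\left[1-1/\tau+uX_i(t)\right],\qquad \tau>1,\quad 0<u\le1.$$

Given the past, neurons fire independently at time $t+1$, with probability

$$P+(1-P)\,[1-X_i(t)]\,\min\{1,\ \Gamma[1+J\rho(t)-\theta_i(t+1)]_+\}.$$

Here $P=1-e^{-r}$ represents an input of rate $r$, the gain is $0<\Gamma<1$, and the coupling is $J\ge0$. Without adaptation, the critical coupling is $J_c=1/\Gamma$. Define

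$$b=\log\Big(1+\frac{u}{1-1/\tau}\Big),\qquad \alpha=-\frac{\log(1-1/\tau)}{b},\qquad K=\frac{J}{J_c},\qquad \gamma=\Gamma b.$$

Throughout, we assume

$$0<P<\alpha<\frac{\Gamma}{1+\Gamma},\qquad \alpha\ \text{irrational}.\tag{1}$$

The inequality $P<\alpha$ is our definition of weak input. The conditions on $\alpha$ hold for the published values $\Gamma=0.2$, $u=0.1$ and $\tau=10^2,10^3,10^4$. All proofs are in Methods.

### A. The network remembers one phase per neuron

Put $Z_i(t)=-b^{-1}\log\theta_i(t+1)$. The threshold rule becomes

$$Z_i(t+1)=Z_i(t)+\alpha-X_i(t+1).\tag{2}$$

Spikes are integers, so $Z_i$ modulo 1 rotates at speed $\alpha$ whatever the network does. We call $Z_i$ modulo 1 the *phase* of neuron $i$, and write $\varphi=(\varphi_1,\dots,\varphi_N)$ for the initial phases. A scalar added to $\varphi$ is added to every coordinate.

**Theorem 1.** *For every $N$ and $J$, there is a weakly continuous family of laws $\pi_\varphi$ on network states with the following properties.*

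1. *From any state with phases $\varphi$, the law at time $t$ approaches $\pi_{\varphi+\alpha t}$ exponentially fast in total variation. Initial states with different phases have mutually singular laws at all times.*
2. *Each neuron emits $\alpha t$ spikes in $t$ steps, up to an error that is bounded in mean square.*
3. *The time histogram of $\rho$ converges almost surely to its law under $\int_0^1\pi_{\varphi+s}\,ds$.*

The mean rate is therefore exactly $\alpha$, for every coupling and every weak input. From now on, expectations refer to the stationary law in part 3, whose *clock* $s$ is uniform on $[0,1)$. We write $V_N$ for the variance of $\rho$.

### B. Equal thresholds give a variance that survives in large networks

**Theorem 2.** *Suppose that all initial thresholds are equal and $\Gamma(1+J\alpha)<1$. There is $c>0$, independent of $N$, such that $\mathbb E|\rho-\alpha|\ge c$ and hence $V_N\ge c^2$.*

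At $\tau=10^3$, with the published $\Gamma$ and $u$, this covers every $J\le380$, whereas $J_c=5$. It includes uncoupled neurons.

The remaining results concern *slow adaptation*. We first let $N\to\infty$, writing $V$ for any limit point of $V_N$. We then let $\tau\to\infty$, with $u,\Gamma,J$ fixed and

$$P/\alpha\to x\in[0,1).$$

Thus $x$ is the input in units of the output rate, and $\alpha\sim1/(\tau\log(1+u))$.

### C. Equally spaced phases erase the code

Let $W_1$ be the Wasserstein distance between the laws of two variables, and let $\mathcal N$ be a standard Gaussian.

**Theorem 3.** *Let $\varphi_i=i/N$, and fix any $J$. For all large $\tau$, we have $\mathbb E|\rho-\alpha|=O(N^{-1/2})$, so $V=0$. Moreover,*

$$\limsup_{N\to\infty}W_1\Big(\sqrt{N/\alpha}\,(\rho-\alpha),\ \mathcal N\Big)=O(\tau^{-1/4}).$$

To leading order, the histogram is that of $N$ independent Poisson neurons of rate $\alpha$. It shows neither the input nor the critical point. Yet this network differs from the one in Theorem 2 only in its initial thresholds, and by at most a factor $e^b\approx1+u$.

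### D. Unevenly spread phases are replayed with an input-dependent amplitude

**Theorem 4.** *Suppose that the empirical distribution of the phases converges to a law with bounded density $f$, independent of $\tau$. For every $J$, slow adaptation gives*

$$\frac{V}{\alpha^2}\longrightarrow(1-x)^2\int_0^1(f-1)^2 .\tag{3}$$

*If $f$ is continuous on the circle, every large-$N$ limit of the stationary activity satisfies, uniformly in $t$,*

$$\rho(t)/\alpha=x+(1-x)\,f(-s-\alpha t)+o(1).$$

The initial thresholds thus store a waveform that the network repeats forever. The input turns a fraction $x$ of the spikes into a flat background. If $f$ is not uniform, the variance grows as the input weakens, which is the trend reported by Girardi-Schappo *et al.* The coupling does not appear in Equation (3).

For Gaussian log-thresholds with standard deviation $\sigma b$, the integral equals $2\sum_{k\ge1}e^{-4\pi^2k^2\sigma^2}$. When $u=0.1$, an initial spread of about 5% ($\sigma=1/2$) reduces it to about $10^{-4}$.

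### E. With equal thresholds, the input shifts the critical coupling

For $0\le R\le1$, define

$$\Psi(R)=\int_0^1\frac{y\sqrt{-\log y-R(1-y)}}{1-Ry}\,dy.$$

**Theorem 5.** *Suppose that all initial thresholds are equal, and put $R=(1-x)J/J_c$. Slow adaptation gives the following.*

*(a) If $R<1$, or if $J=J_c$ and $x=0$, then*

$$V=\alpha^{3/2}\sqrt{2\gamma}\,(1-x)^2\,\big[\Psi(R)+o(1)\big].\tag{4}$$

*Here $\Psi(0)=\sqrt{2\pi}/8$, and $\Psi(R)\le\frac{8}{3\sqrt\pi}\Psi(0)<1.51\,\Psi(0)$ for all $R\le1$.*

*(b) If $R>1$, then $c\alpha\le V\le\alpha$ for some $c>0$ and all large $\tau$.*

The variance does not diverge as $J$ rises to $J_c$. Numerically, $\Psi(1)/\Psi(0)\approx1.33$. For $J>J_c$, its order drops from $\tau^{-1}$ to $\tau^{-3/2}$ when the input passes

$$x=1-J_c/J.$$

The boundary itself is not treated when $x>0$.

## Discussion

### A. A clock modulated by a queue

Each neuron must fire once per cycle of $1/\alpha$ steps on average. An input spike raises its threshold enough to cancel one later intrinsic spike. Cancellations accumulate like customers in a queue with Poisson arrivals and one service per cycle. That queue is empty with probability $1-x$, which is the fraction of neurons that reach threshold on schedule. This fraction sets both the amplitude in Theorem 4 and the effective branching ratio in Theorem 5.

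When phases are spread, only a vanishing fraction of the neurons is near threshold at any time, and recurrence is negligible. When phases are equal, the neurons arrive together and fire in a burst that depletes them, like an epidemic. A theory that tracks only the mean threshold cannot distinguish these situations.

### B. The role of criticality and the limits of these results

For slow multiplicative adaptation, the variance code exists at $J=0$ and can be absent at $J=J_c$. It is carried by the conserved phases. This suggests a direct test: repeat the simulations with $\log\theta_i(0)$ equally spaced over an interval of length $b$.

Our proofs do not cover the two alternative adaptation rules of Girardi-Schappo *et al.*, or neurons with unequal recovery times. Theorems 3–5 are asymptotic. They do not say how much of the variance at $N=10^5$ and $\tau=10^3$ comes from the oscillation.

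We also do not prove the reported optimum near $\tau=10^3$ ms, although the mechanism suggests a heuristic explanation. A burst lasts about $\sqrt{\tau/\Gamma}$ steps and a cycle about $u\tau$ steps. Bursts overlap for small $\tau$ and become rare for large $\tau$. The crossover is at $\tau\approx1/(\Gamma u^2)=500$ ms.

## Methods

### A. Conventions

A neuron fires if it receives an *input spike*, with probability $P$, or emits an *intrinsic spike*, with probability $(1-X)F(Z,\rho)$. The two events are conditionally independent, and

$$F(z,\rho)=\min\{1,\Gamma[1+J\rho-e^{-bz}]_+\}\le[K\rho+\gamma z]_+ .$$

The function $F$ is nondecreasing and Lipschitz in both arguments, with constant $K$ in $\rho$. It vanishes for $z\le-z_J$, where $z_J=b^{-1}\log(1+J)$. Primes denote the next time step. Using $\theta_i(t)$ instead of $\theta_i(t+1)$ in the firing probability would only rescale all thresholds by a constant.

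For the published parameters, $\alpha\le0.105<1/6$. A rational $\alpha$ would make a positive power of $\tau/(\tau-1)$ equal a power of $(1.1\tau-1)/(\tau-1)$. This is impossible because $\tau$ is even while $\tau-1$ and $1.1\tau-1$ are odd.

We often use the following *drift bound*. Suppose that $L_t\ge0$ is tight as $t\to-\infty$ and $\mathbb E[L'\mid\text{past}]\le\beta L+B$ with $\beta<1$. Then $\mathbb EL_t\le B/(1-\beta)$. Indeed, Jensen's inequality gives $\mathbb E[L_t\wedge M]\le\mathbb E[(\beta^nL_{t-n}+B/(1-\beta))\wedge M]$, and we let $n$ and then $M$ tend to infinity.

### B. Memory of the network: proof of Theorem 1

Let $\kappa=\Gamma/(1+\Gamma)$. The increment of $Z+\kappa X$ is $\alpha-(1-\kappa)X'-\kappa X$. If $X=1$, it is at most $\alpha-\kappa<0$. If $X=0$, its mean is at most $\alpha-(1-\kappa)F(Z,0)$, which tends to $\alpha-\kappa$ as $Z\to\infty$. For $Z\le-z_J$, the mean increment of $-Z$ is $P-\alpha<0$. Increments are bounded. Hence, for small $\lambda>0$, the function $U=e^{\lambda(Z+\kappa X)}+e^{-\lambda Z}$ satisfies

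$$\mathbb E[U'\mid\text{past}]\le\beta U+B,\qquad\beta<1,\tag{5}$$

whatever the values of $\rho$. Put $\bar U=\sum_iU_i$, and let $Q$ be the transition kernel of the network.

Consider the states with given phases in a sublevel set of $\bar U$. Their coordinates $Z_i$ differ by bounded integers. A bounded number of input spikes takes all neurons far below $-z_J$, where each firing pattern has probability at least $\min(P,1-P)^N$. We can then equalize the $Z_i$ and end with a silent step. So all these states reach a common state in $m$ steps with probability at least $\varepsilon$. Both $m$ and $\varepsilon>0$ can be chosen independently of the phases.

We now use Harris' theorem (Hairer & Mattingly, 2011, Theorem 1.3). A drift inequality such as (5), together with a minorization on a sufficiently large sublevel set, gives a strict contraction in a weighted total variation norm. The weight and the rate depend only on the constants in these two conditions. The proof compares two starting states at a time, so it applies to states with equal phases. Write $\|\sigma\|=\int(1+\bar U)\,d|\sigma|$. There is thus $\beta_1<1$ such that

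$$\|\sigma Q^t\|\le C\beta_1^t\|\sigma\|\tag{6}$$

for every signed measure $\sigma$ of total mass zero carried by states with equal phases.

Start $n$ steps in the past from a state with phases $\varphi-n\alpha$ and all $|Z_i|\le1$. By (6), the resulting laws converge to a law $\pi_\varphi$. These limits satisfy $\pi_\varphi Q=\pi_{\varphi+\alpha}$ and $\sup_\varphi\|\pi_\varphi\|<\infty$. Equations (6) and (2) give part 1. The error in part 2 is $Z_i(0)-Z_i(t)$, which is controlled by (5).

For a small vector $h$, let $\pi_{\varphi,h}$ be $\pi_{\varphi+h}$ translated by $-h$. Let $Q_h$ be the kernel that uses $F(Z_i+h_i,\rho)$. Telescoping gives

$$\pi_{\varphi,h}-\pi_\varphi=\sum_{k\ge1}\pi_{\varphi-k\alpha,h}\,(Q_h-Q)\,Q^{k-1}.\tag{7}$$

Since $F$ is Lipschitz, the $k$th term has norm at most $C\beta_1^k|h|$. Thus $\|\pi_{\varphi,h}-\pi_\varphi\|\le C|h|$, which proves continuity.

By (5) and (6), covariances of bounded observables decay exponentially. Their time averages therefore differ from their means by a quantity that tends to zero almost surely. Equidistribution of $\alpha t$ modulo 1 identifies the limiting mean and proves part 3. ∎

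### C. Comparison with independent neurons: proof of Theorem 2

The *reference network* has the same phases, but uses $F(Z_i,\alpha)$ in place of $F(Z_i,\rho)$. Its neurons are independent given the clock, and Section B applies to them. Denote its activity by $\tilde\rho$. Let $g(\phi)$ be the probability that a reference neuron has $X=1$ under $\pi_\phi$. Then $g$ is Lipschitz and $\int_0^1g=\alpha$. Given $s$, the count $N\tilde\rho$ is a sum of independent Bernoulli variables with means $g(\varphi_i+s)$.

**Lemma 1.** *If $q=\Gamma(1+J\alpha)<1$, then*

$$W_1(\rho,\tilde\rho)\le\frac{2\,\mathbb E\Delta}{1-q},\qquad\Delta=\frac1N\sum_i|F(Z_i,\rho)-F(Z_i,\alpha)|.$$

*Proof.* Start both networks in the same state. Give the two copies of each neuron the same input spikes, and generate their intrinsic spikes with a common uniform variable $\xi$ at each step. The distance $|Z_i-\tilde Z_i|$ is an integer. It changes by one exactly when one copy fires alone. Call such a step *up* or *down* according to the change. There are never more downs than ups.

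Call a step *faulty* if $\xi$ lies between $F(Z_i,\rho)$ and $F(Z_i,\alpha)$. Consider an up step that is not faulty. The copy that fires has the lower or equal value of $Z$. Since $F(\cdot,\alpha)$ is nondecreasing, the other copy must be refractory. That copy therefore fired alone in the preceding step and still had the higher or equal $Z$ afterwards. So the preceding step was a down. The present step also requires $\xi<q$. Over any initial time interval,

$$\mathbb E[\text{ups}]\le\mathbb E[\text{faults}]+q\,\mathbb E[\text{downs}].$$

The expected number of disagreements is thus at most $2\,\mathbb E[\text{faults}]/(1-q)$. Average over neurons and time, and apply Theorem 1. ∎

For equal phases, Jensen's inequality gives $\mathbb E|\tilde\rho-\alpha|\ge\int|g-\alpha|$. Since $\Delta\le K|\rho-\alpha|$, Lemma 1 yields

$$\mathbb E|\rho-\alpha|\ge\Big(1+\frac{2K}{1-q}\Big)^{-1}\int_0^1|g-\alpha|.$$

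It remains to show that $g$ is not constant. The function $F(\cdot,\alpha)$ is smooth except at $z_*=-b^{-1}\log(1+J\alpha)$, where its slope jumps by $bq$. Apply (7) to one reference neuron at phase $z_*+\alpha$, evaluate it on $\{X=1\}$, and divide by $h$.

Because $\alpha$ is irrational, the terms with $k\ge2$ involve lattices that miss $z_*$. By dominated convergence, their sum has the same limit as $h\downarrow0$ and as $h\uparrow0$. The one-sided limits of the first term differ by

$$(1-P)\,bq\,\pi_{z_*}(Z=z_*,X=0).$$

This is positive. Indeed, all the laws $\pi_\phi$ charge a fixed bounded set, and every finite spike sequence has positive probability because $P>0$ and $q<1$. From that set, $(z_*,0)$ can be reached at any sufficiently late time with the right phase. Hence $g$ has a corner and is not constant. ∎

### D. Equally spaced phases: proof of Theorem 3

From now on $\tau$ is large. Constants $C,c>0$ do not depend on $\tau$, $N$ or time, while $C_\tau,c_\tau$ may depend on $\tau$.

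Let $L=\exp[(Z+X/2)/\sqrt\alpha]$. Whatever the values of $\rho$,

$$\mathbb E[(L')^k\mid\text{past}]\le(1-\sqrt\alpha)L^k+C\sqrt\alpha,\qquad k=1,2.\tag{8}$$

To see this, note that $L'\le L/2$ if $X=1$. If $X=0$ and the firing probability is $p$, the left side is at most $L^ke^{2\sqrt\alpha}(1-p/2)$. For $Z\ge9\sqrt\alpha/\gamma$, we have $p\ge8\sqrt\alpha$, which gives (8). For smaller $Z$, the value of $L$ is bounded, and (8) follows again.

Work in the stationary network, and let $\bar L$ be the population mean of $L$. By (8),

$$\bar L'\le(1-\sqrt\alpha)\bar L+C\sqrt\alpha+\zeta',$$

where the $\zeta$ are martingale differences. Conditional independence and the case $k=2$ give $\mathbb E\zeta^2\le C/N$. Iterating and using Chebyshev's inequality, we obtain $\bar L\le C+1$ with probability at least $1-C_\tau/N$. Call such times *good*.

Put $\delta=\alpha^{1/4}$ and take $N\ge1/\delta$. At a good time, the fraction of neurons with $Z_i>\delta$ is at most $\alpha$. Since the phases are equally spaced, an interval of length $\ell$ contains at most a fraction $\ell+1/N$ of the $Z_i$. At good times, therefore,

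$$\mathbb E[\rho'\mid\text{past}]\le2\alpha+(K\rho+\gamma\delta)(J\rho/b+2\delta)\le C_1(\delta^2+\rho^2),$$

with $C_1\ge1$. Let $\eta=3C_1\delta^2$. If $\rho\le\eta$, this conditional mean is at most $2\eta/3$. Chebyshev's inequality gives $\mathbb P(\rho\le\eta<\rho')\le C_\tau/N$.

If $\rho>\eta$ for $k$ consecutive steps, the population mean of $Z$ falls by at least $k(\eta-\alpha)$. By (5) and Jensen's inequality, this has probability at most $C_\tau e^{-c_\tau k}$. Taking $k$ to be a large multiple of $\log N$ gives $\mathbb P(\rho>\eta)\le C_\tau N^{-1}\log N$.

Only neurons with $Z_i>-J\eta/b$ contribute to $\Delta$ when $\rho\le\eta$. At good times, they form a fraction at most $C\delta$. Hence

$$\mathbb E\Delta\le C\delta\,\mathbb E|\rho-\alpha|+o(N^{-1/2}).$$

Combining Lemma 1 with $\mathbb E|\rho-\alpha|\le\mathbb E|\tilde\rho-\alpha|+W_1(\rho,\tilde\rho)$ gives

$$W_1(\rho,\tilde\rho)\le C\delta\,\mathbb E|\tilde\rho-\alpha|+o(N^{-1/2}).$$

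Given $s$, the count $N\tilde\rho$ has mean $N\alpha+O(1)$ and variance $N(\alpha-\int g^2)+O(1)$ as $N\to\infty$, because $g$ is Lipschitz. By the central limit theorem and boundedness of second moments, $\sqrt N(\tilde\rho-\alpha)$ converges in $W_1$ to a centered Gaussian of variance $\alpha-\int g^2$.

Equation (8) gives $\mathbb E[Z_+\mid\text{phase}]\le C\sqrt\alpha$ for a reference neuron. So $g\le C\sqrt\alpha$ and $\int g^2\le C\alpha^{3/2}$. Both estimates of the theorem follow, and $V_N\le\mathbb E|\rho-\alpha|\to0$. ∎

### E. The infinite network and its queue

Fix $\tau$, and suppose that the empirical phase distribution converges to $\nu$. Let $\mu_t^N$ be the empirical law of the pairs $(Z_i,X_i)$ in the stationary network, for $t\in\mathbb Z$. These random measures are tight by (5). Given the past, the integral of a bounded function against $\mu^N_{t+1}$ has variance $O(1/N)$. Its conditional mean is weakly continuous in $\mu_t^N$ if the function is continuous.

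Every subsequential limit is therefore a stationary sequence $(\mu_t)$ with the following property. Given the sequence, $\mu_t$ is the law of a single *tagged neuron* driven by the numbers $\rho_t=\mu_t(X=1)$. Its phase has law $\nu$ shifted by $s+\alpha t$. Each limit point $V$ equals $\mathbb E\rho_0^2-\alpha^2$ for such a sequence. We call a realization of the sequence a *trajectory*.

Condition on the trajectory and on the phase of the tagged neuron. By Fatou's lemma, the conditional mean of $U$ is almost surely bounded along a sequence of times tending to $-\infty$. By (5), it is then bounded at all times. Equation (2) shows that $\rho_t$ averages to $\alpha$ over long intervals. In particular,

$$\rho_t\le2\alpha\quad\text{at arbitrarily early times.}\tag{9}$$

Given the phase, $Z_t$ lies on a lattice whose *sites* advance by $\alpha$ per step. Write $S_t(z)$ for the conditional probability of site $z$. The estimates below are uniform over times, almost all phases and almost all trajectories.

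**Lemma 2.** *For $z\ge0$, the conditional probabilities satisfy $\mathbb P(Z_t\ge z)\le Ce^{-z/\sqrt\alpha}$ and $\mathbb P(Z_t\le-z)\le Ce^{-cz}$.*

*Proof.* The first estimate follows from (8) and the drift bound. For the second, let $Y=[-Z-z_J-1]_+$, and let $I$ indicate an input spike. An intrinsic spike leaves $Y'=0$, so $Y'\le[Y+I'-\alpha]_+$. Since $x<1$, there is a fixed $c>0$ with $\mathbb Ee^{c(I-\alpha)}\le1$. Iterating backwards bounds $Y_t$ by the supremum of a random walk with steps $I-\alpha$. The starting value disappears by tightness and the negative drift. The maximal inequality gives $\mathbb P(Y_t\ge y)\le e^{-cy}$. ∎

Consider a site $z\in[-\frac12,\frac12)$. Mass enters it, and so is refractory there, only by coming from the site above. That mass is exponentially small by Lemma 2. Hence

$$S_{t+1}(z+\alpha)=S_t(z)(1-P)[1-F(z,\rho_t)]+O(\alpha^{10}).\tag{10}$$

**Lemma 3.** *Let $\delta\to0$ with $\delta\ge\alpha^{1/4}$, and let $z\in[-2\delta,-\delta]$ be a site at time $t$. Then $S_t(z)\le1-x+o(1)$. If also $J\rho\le b\delta$ during the preceding $\Lambda/\alpha$ steps, where $\Lambda\to\infty$, then $S_t(z)=1-x+o(1)$.*

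*Proof.* Let $A_j$ count the input spikes in the last $\lfloor j/\alpha\rfloor$ steps, and fix an integer $\ell$. The vector $(A_1,\dots,A_\ell)$ converges in law to the values at $1,\dots,\ell$ of a Poisson process $\Pi$ of rate $x$. The ballot theorem (Takács, 1967) states that

$$\mathbb P\big(\Pi(j)<j\text{ for all integers }j\ge1\big)=1-x.$$

Discard two events of probability $o(1)$. The first is that $Z\ge\delta$ at some time in the last $(\ell+1)/\alpha$ steps; it is controlled by Lemma 2 and a union bound. The second is that an input spike arrives within $4\delta/\alpha$ steps of a time $t-j/\alpha$ with $1\le j\le\ell$.

For the upper bound, let $t_j$ be the time at which $z+j-\alpha(t-t_j)\in[\delta,\delta+\alpha)$. At that time the neuron is at least one unit below this site. By (2), $Z_t\le z+j-1-A_j$. So $Z_t=z$ forces $A_j<j$ for all $j\le\ell$. Letting $\ell\to\infty$ after $\tau\to\infty$ gives the bound.

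For the lower bound, note that $Z_t>z$ has been discarded. Suppose that $Z_t<z$ and that an intrinsic spike occurred in the last $\lfloor\ell/\alpha\rfloor$ steps. Let the last one occur in the step from $t'$ to $t'+1$. The hypothesis on $\rho$ gives $|Z_{t'}|<\delta$. Thus $Z_{t'}+\alpha(t-t')=z+j$ for an integer $1\le j\le\ell$, with $|\alpha(t-t')-j|<3\delta$. It follows that $Z_t=z+j-1-A_j$, so $A_j\ge j$. The probability that this holds for some $j\le\ell$ is at most $x+o(1)$.

If there was no such spike, then $Z_t<z$ requires $Z_{t-\lfloor\ell/\alpha\rfloor}<A_\ell-\ell+1$. By Lemma 2 and $x<1$, the limit superior of this probability vanishes as $\ell\to\infty$. ∎

### F. Spread phases: proof of Theorem 4

Put $f_t(z)=f(z-s-\alpha t)$, so that $Z_t$ has density $f_t(z)S_t(z)$. Lemma 2 gives

$$\rho_{t+1}\le\alpha+C\int[K\rho_t+\gamma z]_+\,e^{-z_+/\sqrt\alpha}\,dz\le C_2(\alpha+\rho_t^2),$$

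with $C_2\ge1$. The interval $[0,2C_2\alpha]$ is thus invariant. By (9), $\rho_t\le C\alpha$ at all times.

Apply Lemma 3 with $\delta=\alpha^{1/4}$. Then follow a site with (10) from $[-2\delta,-\delta]$ to $w\sqrt\alpha$, for bounded $w>0$. Input spikes remove $O(\delta)$ of its mass. Along the way, $F=0$ for $z<-C\alpha$, and $F=\gamma z_++O(\alpha)$ afterwards. The sum of the values of $F$ is $\gamma w^2/2+o(1)$. Therefore

$$S_t(w\sqrt\alpha)=(1-x)e^{-\gamma w^2/2}+o(1).$$

Now use $\rho_{t+1}=P+(1-P)\,\mathbb E[(1-X_t)F(Z_t,\rho_t)]$, where the expectation is over the tagged neuron. Negative $z$ and refractory mass contribute $O(\alpha^2)$, and Lemma 2 controls large $w$. We obtain

$$\frac{\rho_{t+1}}{\alpha}=x+(1-x)\int_0^\infty f_t(w\sqrt\alpha)\,\gamma we^{-\gamma w^2/2}\,dw+o(1).$$

The weight in this integral is a probability density. As $\alpha\to0$, the integral differs from $f(-s-\alpha(t+1))$ by $o(1)$ in $L^2(ds)$. If $f$ is continuous, the error is uniform. Since $s$ is uniform, both claims follow. ∎

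### G. Equal phases: proof of Theorem 5

All neurons now share one lattice. Let $z_t$ be its site in $[-\frac12,\frac12)$, and write $S_t=S_t(z_t)$. A *cycle* is one passage of a site through this interval. Let $\delta\to0$ with $\delta\ge\alpha^{1/4}$, and put $\eta=b\delta/(1+J)$. When $\rho_t\le\eta$, lower sites have $F=0$, and higher sites carry negligible mass. So

$$\rho_{t+1}=P+(1-P)S_tF(z_t,\rho_t)+O(\alpha^{10}).\tag{11}$$

**Onset of a burst.** Suppose that $\rho\le\eta$ during a cycle and during the preceding $\Lambda/\alpha$ steps, with $\Lambda\to\infty$. By (11), $\rho_{t+1}\le2\alpha$ when $z_t\le-\delta$, and this bound persists until $z_t>-2J\alpha/b$. Only a bounded number of steps then remain before $z_t\ge0$, each with $\rho_{t+1}\le2\alpha+K\rho_t$. Count time $n$ from the first step with $z\ge0$. Lemma 3 and (10) give

$$\rho_0=O(\alpha),\qquad S_0=1-x+o(1).\tag{12}$$

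For fixed $w_0$ and $0\le n\le w_0/\sqrt\alpha$, Equations (10) and (11) become

$$\rho_{n+1}=S_n(K\rho_n+\gamma n\alpha)+O(\alpha),\qquad S_{n+1}=S_n-\rho_{n+1}+O(\alpha).\tag{13}$$

**Part (a): the activity is $O(\sqrt\alpha)$.** Take $\delta=\alpha^{1/8}$. When $\rho_t\le\eta$, Equation (11) and Lemma 2 give

$$\rho_{t+1}\le KS_t\rho_t+C\sqrt\alpha,\tag{14}$$

and $\rho_{t+1}\le2\alpha$ if $z_t\le-\delta$. For $z_t>-\delta$, the first part of Lemma 3 and (10) give $S_t\le1-x+o(1)$. If $R<1$, an interval $[0,C\sqrt\alpha]$ is therefore invariant. By (9), it contains $\rho_t$ at all times.

Now let $K=1$ and $x=0$. The refractory mass at $z_t$ is negligible, so $S_t\le1-\rho_t+O(\alpha^{10})$. By (14), an interval $[0,C\alpha^{1/4}]$ is invariant. Hence $\rho\le\eta$ at all times, and (12) and (13) hold in every cycle. To improve this bound, let $D_n=1-S_n$. We claim that

$$D_m\ge cm\sqrt\alpha\qquad\text{for }\alpha^{-1/4}\le m\le\alpha^{-1/2}.\tag{15}$$

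This is clear if $D_m\ge1/2$. Otherwise, $S_n\ge1/3$ for $n\le m$, and $Y=D_m+Cm\alpha$ bounds both $\sum_{n\le m}\rho_n$ and every $D_n$ with $n\le m$. The first equation in (13) reads

$$\rho_{n+1}-\rho_n=-D_n\rho_n+\gamma n\alpha S_n+O(\alpha).$$

Summing over $n<k\le m$ gives $\rho_k+Y^2\ge ck^2\alpha-Ck\alpha$. Summing over $k$ gives $Y+mY^2\ge cm^3\alpha$. Since $m^3\alpha\ge m\sqrt\alpha$, we get $Y\ge cm\sqrt\alpha$, which proves (15).

We can now bound $\rho_n$ in three ranges.

- For $n\le\alpha^{-1/4}+1$, Equation (13) gives $\rho_n\le C(n+1)^2\alpha\le C\sqrt\alpha$.
- In the range of (15), $\rho_{n+1}\le(1-cn\sqrt\alpha)\rho_n+Cn\alpha$, which preserves a bound $C\sqrt\alpha$.
- For the rest of the cycle, $S_n\le1-c$, so (14) preserves such a bound.

Thus $\rho\le C\sqrt\alpha$ at all times in both cases of part (a).

**Part (a): the shape of a burst.** Put $w=n\sqrt\alpha\le w_0$. Here $F=O(\sqrt\alpha)$, so $S_n$ stays bounded away from zero. Taking logarithms in (10) and summing with (13) gives

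$$\log(S_0/S_n)=K(S_0-S_n)+\gamma w^2/2+o(1).$$

The function $G(y)=-\log y-R(1-y)$ is strictly decreasing on $(0,1]$ for $R\le1$. Define $y(w)$ by $G(y(w))=\gamma w^2/2$. Then $S_n=(1-x)y(w)+o(1)$ uniformly.

For $\varepsilon\le w\le w_0$, the factor $KS_n$ is bounded away from 1. The recursion for $\rho_n$ in (13) is then a contraction with slowly varying coefficients. Consequently $\rho_n/\sqrt\alpha=a(w)+o(1)$, where

$$a(w)=\frac{\gamma w(1-x)y}{1-Ry}=-(1-x)\frac{dy}{dw}.$$

The rest of the cycle contributes little to $\sum\rho_n^2$. Negative $z$ contributes $O(\alpha)$, and $0\le w<\varepsilon$ contributes at most $C\varepsilon\sqrt\alpha$. For $w>w_0$, the intrinsic term in (11) is $O(\sqrt\alpha)$. By (10) and Lemma 2, its sum is at most $Ce^{-w_0}+o(1)$. This range thus contributes at most $\sqrt\alpha\,(Ce^{-w_0}+o(1))$.

Letting $\varepsilon\to0$ and $w_0\to\infty$, the sum over every cycle is $\sqrt\alpha\,[\int_0^\infty a^2dw+o(1)]$. Changing variables from $w$ to $y$ gives

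$$\int_0^\infty a^2\,dw=\sqrt{2\gamma}\,(1-x)^2\,\Psi(R).$$

A cycle lasts $1/\alpha+O(1)$ steps, so stationarity proves (4).

The value $\Psi(0)=\int_0^1y\sqrt{-\log y}\,dy=\sqrt{2\pi}/8$ is a gamma integral. From $-\log y\le(1/y-y)/2$, we obtain

$$2yG(y)\le(1-y)^2+2y(1-R)(1-y)\le(1-Ry)^2.$$

Hence $\Psi(R)\le\int_0^1\sqrt{y/2}\,dy=\sqrt2/3=\frac{8}{3\sqrt\pi}\Psi(0)$.

**Part (b).** The upper bound follows from $\mathbb E\rho^2\le\mathbb E\rho=\alpha$. If the lower bound fails, then $\epsilon=\mathbb E\rho_0^2/\alpha\to0$ along a sequence of values of $\tau$ and limiting processes. Take $\delta=\max(\alpha,\epsilon)^{1/4}$ and $\Lambda=\epsilon^{-1/4}$.

The probability that $\rho>\eta$ somewhere in a window of $2\Lambda/\alpha$ steps is $O(\Lambda\epsilon/\eta^2)=o(1)$. So some trajectory has $\rho\le\eta$ throughout the window. Equation (12) holds for a cycle in its second half.

Let $R_1=(1+R)/2>1$, and let $m$ be the first $n\ge0$ with $KS_n\le R_1$. By Lemma 2, this happens within the cycle. For $n<m$, Equation (11) gives $\rho_{n+1}\ge(1-P)R_1\rho_n-O(\alpha^{10})$. Summing yields

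$$\rho_m\ge c\sum_{n<m}\rho_n-o(1).$$

On the other hand, (10)–(12) give

$$\sum_{n\le m}\rho_n\ge S_0-S_m-o(1)\ge(R-R_1)/K-o(1).$$

So $\rho_m$ is bounded away from zero, contradicting $\rho_m\le\eta\to0$. ∎
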